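\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\PBC}{\mathrm{PBC}}
\newcommand{\HMP}{\mathrm{HMP}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Improving Bandits with Structured Arms:\\ The Optimal Competitive Ratio of Every Class, and Its Value in Dimension $d$}
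\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the improving multi-armed bandits problem, the reward of an arm grows with the number of times it has been pulled. For $k$ unrelated arms the optimal competitive ratio on long horizons is $\Theta(k^{\beta/(1+\beta)})$, where $\beta\in(0,1]$ is the envelope exponent of the curves. This says little when the arms are the points of a large search space. We determine the optimal ratio when the arms are related through an \emph{arbitrary} known class $\G$ of reward profiles. If the profile is a lower bound on the rewards, which an adaptive adversary may exceed, the ratio on long horizons is $\Theta(N^{\beta/(1+\beta)})$ for every class, with absolute constants, where $N$ is a weighted fractional covering number of $\G$. It is attained, without knowledge of the scale, by an algorithm that draws its candidate arms non-adaptively. We then solve the $d$-dimensional linear case in the standard model, with concave curves and an oblivious adversary. Without noise the ratio is $\Theta(\sqrt d+d/T)$ at every horizon $T$, however many arms there are. With exponent $\beta$ and $T\ge2d$ it is $\min\{k^{\beta/(1+\beta)},d^\beta,\sqrt d\}$ up to a polylogarithmic factor in $d$. Under any fixed level of multiplicative noise, the long-horizon ratio becomes $\Theta(\sqrt{d\log d})$ for $\beta=1$ and $\Theta(\sqrt d)$ for every fixed $\beta<1$.
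\end{abstract}

\section{Introduction}

In the \emph{improving multi-armed bandits} problem of Heidari, Kearns and Roth~\cite{HKR16} and Patil et al.~\cite{Pat23}, the $t$-th pull of arm $x$ pays $f_x(t)$, where $f_x$ is an unknown nondecreasing concave curve. An algorithm has $T$ pulls and is compared multiplicatively with the best single arm. For $k$ unrelated arms the optimal order is known. Blum and Ravichandran~\cite{BR25} proved bounds $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$ on the randomized competitive ratio. Blum, Garicano, Ravichandran and Sharma~\cite{BGRS26} found the exponent $\beta/(1+\beta)$ for curves that rise at least as fast as $t^\beta$. Li~\cite{Li26} removed the logarithm, treated all horizons, and determined which parameters must be known with and without noise.

These bounds are polynomial in $k$. In a main application, hyperparameter selection, the arms form a multidimensional grid and $k$ is enormous, a difficulty raised in the introduction of~\cite{BGRS26}. Such arms are not unrelated: their performance may be additive, smooth or of low rank. This paper asks what replaces $k$ when such structure is known. For ordinary bandits, simple parameters of a class leave large gaps, because a poor arm may reveal where the good arms are~\cite{HW25}. For improving bandits we give an answer that is tight up to an absolute constant.

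\paragraph{Our results.} Write $\gamma=\beta/(1+\beta)$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Every class has an effective number of arms (Section~\ref{sec:general}).} Let $\G$ be any class of nonnegative functions on the arms, each with maximum $1$. An unknown $g\in\G$ and an unknown scale $m$ are fixed in advance. The $t$-th pull of $x$ pays at least $m\,g(x)(t/T)^\beta$, and an adaptive adversary may pay more, as long as rewards remain approximately monotone. We define a covering linear program with value $N_\beta(\G)$ and prove that the optimal ratio on long horizons is
\[
\Theta\big(N_\beta(\G)^{\gamma}\big),
\]
with constants that depend on nothing (Theorem~\ref{thm:main}). For unrelated arms $N_\beta=k$. Moreover, \emph{every} algorithm is matched up to a constant, profile by profile on long horizons, by one that draws its candidate arms non-adaptively (Corollary~\ref{cor:dominate}).

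\item \textbf{Without noise, dimension replaces the number of arms (Section~\ref{sec:noiseless}).} Here and in the next item the model is the standard oblivious one. If the total rewards of the arms lie in a known $d$-dimensional space, the optimal ratio is $\Theta(\sqrt d+d/T)$ (Theorem~\ref{thm:dim}). If the space is unknown, the best arms of $\lceil\sqrt d\rceil$ earlier tasks give the same guarantee on average (Corollary~\ref{cor:past}). For linear curves with exponent $\beta$ the ratio is $\min\{k^\gamma,d^\beta,\sqrt d\}$ up to a factor $\log^{5/2}d$ (Theorem~\ref{thm:curv}). With many arms, therefore, curvature lowers the exponent only below $\beta=\frac12$.

\item \textbf{Under noise a logarithm appears and curvature stops helping (Section~\ref{sec:noise}).} Under any fixed positive multiplicative noise, the optimal ratio in dimension $d$ is $\Theta(\sqrt{d\log d})$ for $\beta=1$ and $\Theta(\sqrt d)$ for every fixed $\beta<1$ (Theorem~\ref{thm:noise}). The lower bounds hold even when all parameters are known. For unrelated arms and known $\beta$, in contrast, noise costs only a constant~\cite[Thm.~5.1]{Li26}.
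\end{enumerate}
The adaptivity of the adversary in the first result is necessary. Against oblivious adversaries $N_\beta$ still determines the ratio up to a polynomial, but the exact formula fails for some classes (Section~\ref{sec:discussion}).

\paragraph{Why do clues not help?} Take $\beta=1$ and draw the profile from an optimal dual solution of the linear program. Let the adversary hide all small rewards under a common floor of order $N^{-1/2}$. An observation above the floor is a clue. By dual feasibility, a clue of probability $q$ takes time of order at least $T\sqrt q$ to look for. It multiplies every posterior probability by at most $1/q$, so the adversary can answer it by raising the floor by a factor $q^{-1/2}$. Its expected value, $q\cdot q^{-1/2}$ times the floor, is thus at most proportional to its cost. With the right constants, chains of clues contribute a convergent geometric series.

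\paragraph{Organization.} The models are defined in Section~\ref{sec:model}. Sections~\ref{sec:general}--\ref{sec:noise} prove the three groups of results in the order above. Section~\ref{sec:discussion} discusses oblivious adversaries, earlier work and open questions.

\section{Model and conventions}\label{sec:model}

The arms form a finite set $\X$ of size $k$. The horizon is $T$, and $\ALG$ is the total reward of the algorithm. For $\beta\in(0,1]$ put
\[
\gamma=\frac\beta{1+\beta},\qquad p=\frac1\gamma=1+\frac1\beta .
\]
The letters $c$ and $C$ denote positive absolute constants. We count pulls and do not restrict computation.

\paragraph{Concave instances.} Following~\cite{BR25,Li26}, a \emph{concave instance} fixes in advance, for each arm, a nondecreasing curve $f_x:\{0,\dots,T\}\to\R_{\ge0}$ with $f_x(0)=0$ and nonincreasing increments $\delta_x(t)=f_x(t)-f_x(t-1)$. Let $R_x=\sum_{t\le T}f_x(t)$ and $R=\max_xR_x$, assumed positive. The ratio of an algorithm on the instance is $R/\E[\ALG]$. Arm $x$ satisfies $\LE(\beta)$ if $f_x(t)\ge f_x(T)(t/T)^\beta$ for all $t$~\cite{BGRS26}. Concavity implies~\cite[Lemma~3.1]{Li26}
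\begin{equation}\label{eq:concave}
f_x(t)\ge\frac tTf_x(T),\qquad \sum_{s\le t}f_x(s)\ge\Big(\frac tT\Big)^2R_x .
\end{equation}

\paragraph{Noise.} Under noise of level $\varepsilon\in[0,\frac12]$ the algorithm observes and earns a value $\hat f_x(t)\in[(1-\varepsilon)f_x(t),(1+\varepsilon)f_x(t)]$, taken from a table fixed in advance~\cite{BR25}. We keep $R$ as the benchmark. A noisy benchmark would change ratios by at most a factor $2$.

\paragraph{Linear instances.} Let $\V$ be a known space of real functions on $\X$ with $\dim\V\le d$, for example the span of $d$ features. A concave instance is \emph{linear} if $x\mapsto f_x(t)$ belongs to $\V$ for every $t$. Pulling an arm advances that arm only. Consider the minimax ratio over linear instances in which all arms satisfy $\LE(\beta)$, at noise level $\varepsilon$. Its supremum over $\V$ is denoted $\rho_{\beta,\varepsilon}(k,d,T)$, and $\rho_{\beta,\varepsilon}(d,T)=\sup_k\rho_{\beta,\varepsilon}(k,d,T)$.

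\paragraph{General classes.} A \emph{profile} is a nonzero function $g:\X\to\R_{\ge0}$. It is \emph{normalized} if $\max g=1$. A \emph{class} is a nonempty set $\G$ of profiles whose maxima are bounded above and away from zero. A profile $g$ and a scale $m>0$, both unknown to the algorithm, are fixed before the run. When arm $x$ is pulled for the $t$-th time, an adversary chooses the reward $r_x(t)$ subject to
\begin{equation}\label{eq:env}
r_x(t)\ge m\,g(x)(t/T)^\beta,\qquad r_x(t)\ge\tfrac13r_x(s)\quad\text{for all }s\le t .
\end{equation}
The adversary knows $g$, $m$ and all pulls so far, but not the algorithm's future coins. It is \emph{oblivious} if it fixes all rewards in advance.

A noisy concave instance whose arms satisfy $\LE(\beta)$ obeys~\eqref{eq:env} with $m\,g(x)=(1-\varepsilon)f_x(T)$. The model also allows curves that are not concave, and it allows the training of one arm to benefit others. It is a monotone-adversary model in the sense of~\cite{BS95,FK01}.

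An algorithm \emph{secures} $v$ on $g$ if $\E[\ALG]\ge vmT$ for every $m$ and every adversary. Securing $v$ on $g$ is the same as securing $\lambda v$ on $\lambda g$. For a class of normalized profiles we define
\[
\rho_\beta(\G,T)=\inf_{\text{algorithms}}\ \sup\ \frac{mT}{\E[\ALG]},
\]
where the supremum is over $g\in\G$, $m>0$ and adversaries whose rewards are at most $m$. Against such an adversary no strategy earns more than $mT$, and always pulling a maximizer of $g$ earns at least $mT/2$. So $\rho_\beta(\G,T)$ is the optimal competitive ratio up to a factor $2$.

\paragraph{Prior results used.} Besides~\eqref{eq:concave} and the minimax theorem for finite games, we use the following.
\begin{itemize}[leftmargin=*]
\item \cite[Cor.~3.7, Thm.~4.10]{Li26}: on noiseless concave instances with $k$ arms, every algorithm has ratio at least $\max\{\sqrt k/3,k/T\}$. One algorithm, reading only $k$ and $T$, has ratio at most $C(k^\gamma+k/T)$ whenever a best arm satisfies $\LE(\beta)$.
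\item Kiefer and Wolfowitz~\cite{KW60}: if $\dim\V\le d$, there is a distribution $\mu$ on $\X$ with
\begin{equation}\label{eq:kw}
\max_xg(x)^2\le d\;\E_{X\sim\mu}[g(X)^2]\qquad\text{for all }g\in\V .
\end{equation}
\item Hoeffding's inequality and \cite[Thm.~5.2]{BDDW08}, applied to random sign vectors: there is an absolute $C_0\ge1$ such that, for all large $d$, there are $d^2$ unit vectors in $\R^{d-1}$ with two properties. Their pairwise inner products have absolute value at most $\sqrt{C_0\ln d/d}$. Any set of at most $d/(C_0\ln d)$ of them has Gram matrix $\succeq I/2$.
\end{itemize}

\section{Every class has an effective number of arms}\label{sec:general}

\subsection{A covering number}

A \emph{cover} of $\G$ is a finite list of triples $(x_j,\ell_j,w_j)$, each consisting of an arm, a positive level and a positive weight, such that
\begin{equation}\label{eq:cover}
\sum_jw_j\,\ell_j^{\,p}\,\one\{g(x_j)\ge\ell_j\}\ \ge\ 1\qquad\text{for every }g\in\G .
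\end{equation}
The \emph{effective number of arms} $N_\beta(\G)$ is the infimum of the total weight $\sum_jw_j$ over all covers. If the maxima of the profiles lie in $[b,B]$, then $B^{-p}\le N_\beta(\G)\le kb^{-p}$.

\begin{example}
If $\G$ consists of indicator functions of sets, $N_\beta$ is the fractional hitting number of those sets. If $\G$ consists of all normalized profiles, $N_\beta=k$. If $\X$ is a metric space and $\G$ consists of the functions $(1-\mathrm{dist}(\cdot,y))_+$, then $K(1)\le N_\beta\le2^pK(\frac12)$, where $K(r)$ is the fractional covering number of $\X$ by closed balls of radius $r$. In general, many different levels may contribute, as they do in Section~\ref{sec:noise}.
\end{example}

\subsection{Probe, backtrack and commit}

It is not enough to sample some arms and commit to the one with the best probe value. An adaptive adversary can wait until a good arm is probed and then let later probes score slightly higher. Our algorithm therefore runs its probes in order of decreasing length, and afterwards revisits the arms that set records, starting from the last.

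\begin{algorithm}[h]
\caption{$\PBC$ (probe, backtrack and commit). Reads $T\ge16$, $\beta$ and a cover of total weight $W$. Does not read $m$.}
\begin{algorithmic}[1]
\State Let $v=(2W)^{-\gamma}$. Discard the triples with $\ell_j<v$ and order the others by nondecreasing $\ell_j$. Put $\tau_j=\frac1{16}(v/\ell_j)^{1/\beta}$, $n_j=\lceil\tau_jT\rceil$ and $\theta_j=\min\{1,\,w_jT/(32Wn_j)\}$.
\State \textbf{Probe.} For each $j$ in turn, if at most $T/8$ pulls have been made, toss a fresh coin. With probability $\theta_j$, pull $x_j$ exactly $n_j$ times and call the last reward the \emph{score} of $j$.
\State \textbf{Backtrack} for $\lfloor T/4\rfloor$ pulls (skip this step if no score is positive). Let $u$ run downwards through the numbers $2^i$, $i\in\mathbb Z$, that do not exceed the best score. Let $j(u)$ be the first probe with score at least $u$. \emph{Test $u$}: pull $x_{j(u)}$ until, for some $t$, the $t$-th pull of this test pays less than $u\,(t/n_{j(u)})^\beta$.
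\State \textbf{Commit} all remaining pulls to an arm that has paid the largest single reward so far.
\end{algorithmic}
\end{algorithm}

Let $Y$ be the largest reward seen before the last step, with $Y=0$ if there is none. Since $n_j\le T/8$, probing takes at most $T/4$ pulls. At least $T/2$ pulls are left for the last step, so~\eqref{eq:env} gives
\begin{equation}\label{eq:commit}
\ALG\ge YT/6 .
\end{equation}

\begin{lemma}[backtracking]\label{lem:back}
Let $u$ be a power of two for which $j=j(u)$ exists, and suppose that $m\,g(x_j)(n_j/T)^\beta\ge u$. Then $Y\ge u\,(T/(32n_j))^\beta$.
\end{lemma}
\begin{proof}
Write $Z$ for the claimed bound and suppose $Y<Z$. Every level tested up to and including $u$ has the form $u'=2^su$ with $s\ge0$ and $u'\le Y<Z$. It satisfies $j(u')\ge j$, and hence $n_{j(u')}\le n_j$. If the $t$-th pull of test $u'$ does not end the test, it pays at least $u'(t/n_j)^\beta$ and less than $Z$. Therefore
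\[
t<t_s:=n_j(Z/u')^{1/\beta}=2^{-s/\beta}\,T/32 .
\]
Since $t_s>1$, the test takes at most $2t_s$ pulls. Together these tests take at most $\sum_{s\ge0}2t_s\le T/8<\lfloor T/4\rfloor$ pulls, so test $u$ is reached and ends with a reward below its threshold. But by~\eqref{eq:env} its $t$-th pull pays at least $m\,g(x_j)(t/T)^\beta\ge u(t/n_j)^\beta$, a contradiction.
\end{proof}

\begin{proposition}[upper bound]\label{prop:upper}
$\PBC$ secures $2^{-13}v$ on every profile $g$ that satisfies~\eqref{eq:cover} and $T\ge16(\max g/v)^{1/\beta}$.
\end{proposition}
\begin{proof}
Let $u$ be the power of two in $(mv/32,mv/16]$. We show that $\E[Y]\ge u/32$. With~\eqref{eq:commit} this gives $\E[\ALG]\ge mvT/6144$, which suffices. If some score reaches $u$ with probability at least $\frac14$, then $\E[Y]\ge u/4$. So assume that this probability is less than $\frac14$.

Call a retained index $j$ \emph{good} if $g(x_j)\ge\ell_j$. The discarded triples contribute at most $Wv^p=\frac12$ to~\eqref{eq:cover}, so
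\begin{equation}\label{eq:good}
\sum_{j\text{ good}}w_j\ell_j^{\,p}\ge\tfrac12 .
\end{equation}
Fix a good $j$. The condition on $T$ gives $\tau_jT\ge1$, so $n_j\le2\tau_jT$. Also
\[
m\,g(x_j)(n_j/T)^\beta\ge m\ell_j\tau_j^\beta=16^{-\beta}mv\ge u,
\]
so probe $j$ scores at least $u$ whenever it is run.

The expected number of probing pulls is at most $\sum_i\theta_in_i\le T/32$. By Markov's inequality and our assumption, with probability at least $\frac12$ the turn of $j$ arrives when at most $T/8$ pulls have been made and no score has reached $u$. The coin of $j$ is independent of this event. Hence $\Pr(j(u)=j)\ge\theta_j/2$. When $j(u)=j$, Lemma~\ref{lem:back} gives $Y\ge u(64\tau_j)^{-\beta}\ge u\ell_j/(4v)$.

Finally, using $\ell_j\ge v$ and $Wv^p=\frac12$,
\[
\theta_j\frac{\ell_j}v\ \ge\ \min\Big\{1,\ \frac{w_j}{64W\tau_j}\cdot\frac{\ell_j}v\Big\}\ =\ \min\Big\{1,\ \frac{w_j\ell_j^{\,p}}2\Big\}.
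\]
The events $\{j(u)=j\}$ are disjoint. By~\eqref{eq:good}, $\E[Y]\ge\frac u8\sum_{j\text{ good}}\theta_j\ell_j/v\ge u/32$.
\end{proof}

\subsection{A rising floor}

In this subsection $\G$ is any class, $B$ is an upper bound on its profiles, and $v=N_\beta(\G)^{-\gamma}$. Note that $v\le B$.

\begin{lemma}[hard prior]\label{lem:prior}
There is a finitely supported distribution $\pi$ on $\G$ such that
\[
\pi\{g:g(x)\ge\ell\}\le(2v/\ell)^p\qquad\text{for all }x\in\X,\ \ell>0 .
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\{2^iv:i=0,1,\dots\}\cap(0,B]$. Consider the zero-sum game in which the maximizer picks $(x,\ell)\in\X\times\Lambda$, the minimizer picks $g\in\G$, and the payoff is $\ell^p\one\{g(x)\ge\ell\}$. The profiles induce finitely many payoff vectors, so the game is finite. A mixed strategy of the maximizer that guarantees $a>0$ becomes, after division by $a$, a cover of weight $1/a$. The value of the game is therefore at most $v^p$. An optimal strategy $\pi$ of the minimizer satisfies $\pi\{g(x)\ge\ell\}\le(v/\ell)^p$ for all $x$ and all $\ell\in\Lambda$. For other $\ell\in[v,B]$, round down to $\Lambda$. For $\ell<v$ and for $\ell>B$ the claim is trivial.
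\end{proof}

\begin{proposition}[lower bound]\label{prop:lower}
For every $T$ and every algorithm there are a profile $g\in\G$ and an adversary, with $m=1$ and rewards at most $B$, such that $\E[\ALG]\le32vT$.
\end{proposition}
\begin{proof}
\emph{The adversary.} Draw $g$ from the prior $\pi$ of Lemma~\ref{lem:prior}. The adversary keeps a floor $u$, initially $u_0=2\cdot8^\beta v$. At the $t$-th pull of arm $x$ it sets $\tau=2^{\lceil\log_2t\rceil}/T$ and asks itself the \emph{question $(x,\tau)$}: is $g(x)\tau^\beta>u$?

If the answer is yes, it lets $S$ be the set of profiles in the support of $\pi$ that are consistent with all answers so far, resets the floor to
\[
u=u_0\,\pi(S)^{-\gamma},
\]
and asks again. Once the answer is no, it pays
\[
r_x(t)=\min\Big\{B,\ u,\ r_x(t-1)\Big(\frac t{t-1}\Big)^\beta\Big\},
\]
omitting the last term when $t=1$.

Each yes begins a new \emph{stage}, which we name by its set $S$. The initial stage is named by the support of $\pi$. If a yes to the question $(x,\tau)$ leads from stage $S$ to stage $S'$, then Lemma~\ref{lem:prior} gives
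\begin{equation}\label{eq:child}
\pi(S')\ \le\ \Big(\frac{2v\tau^\beta}{u_0\,\pi(S)^{-\gamma}}\Big)^p\ =\ \pi(S)\Big(\frac\tau8\Big)^{1+\beta}.
\end{equation}
Since $\tau\le2$ and $\pi(S')\ge\pi(\{g\})>0$, there are only finitely many stages, and the floor never decreases. Consequently $r_x(t)\ge r_x(t-1)$. By induction on $t$, each of the three terms defining $r_x(t)$ is at least $g(x)(t/T)^\beta$. Thus~\eqref{eq:env} holds.

\emph{The tree of stages.} The adversary's rule does not depend on the algorithm's coins, so we may fix these coins. Rewards depend on $g$ only through the answers. Hence the possible stages form a tree, and stage $S$ is reached exactly when $g\in S$.

Within stage $S$, the algorithm follows one fixed sequence of pulls until the first yes. A question already answered no in this stage cannot be answered yes in it. So the children of $S$ correspond to distinct questions $(x,\tau)$ arising along one sequence of at most $T$ pulls. For an arm pulled $n$ times, the distinct values of $\tau$ sum to at most $4n/T$. The values of $\tau$ attached to the children of $S$ therefore sum to at most $4$. Raising~\eqref{eq:child} to the power $1-\gamma=1/(1+\beta)$ and summing, we get
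\[
\sum_{S'\text{ child of }S}\pi(S')^{1-\gamma}\ \le\ \tfrac12\,\pi(S)^{1-\gamma}.
\]
It follows that $\sum_S\pi(S)^{1-\gamma}\le2$, where the sum is over the whole tree.

\emph{Rewards.} No reward exceeds the final floor. The expectation of the final floor is at most
\[
\sum_S\pi(S)\cdot u_0\,\pi(S)^{-\gamma}\ \le\ 2u_0\ \le\ 32v .
\]
Now average over the coins, and choose $g$ in the support of $\pi$ on which the expected reward is smallest.
\end{proof}

\begin{remark}
This adversary does not exploit the absence of concavity in~\eqref{eq:env}. Each $r_x$ is nondecreasing and $r_x(t)/t$ is nonincreasing. So $\bar r(s)=\min_tr_x(t)(1+s/t)$ is concave and nondecreasing, and $r_x\le\bar r\le2r_x$. The rewards paid on every arm are thus observations of the concave curve $\frac34\bar r$ at noise level $\frac13$.
\end{remark}

\subsection{The characterization}

\begin{theorem}[every class]\label{thm:main}
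Let $\G$ be any class of normalized profiles, let $\beta\in(0,1]$ and put $N=N_\beta(\G)$. If $T\ge64N^{1/(1+\beta)}$, then
\[
2^{-5}\,N^{\beta/(1+\beta)}\ \le\ \rho_\beta(\G,T)\ \le\ 2^{14}\,N^{\beta/(1+\beta)} .
\]
The upper bound is attained without reading $m$. The lower bound holds for every $T$, even if $m$ is known.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower} with $B=1$. For the upper bound, run $\PBC$ with a cover of weight $W\le2N$. Its parameter $v$ satisfies $v\ge(4N)^{-\gamma}\ge N^{-\gamma}/2$ and $16v^{-1/\beta}\le64N^{1/(1+\beta)}\le T$. Apply Proposition~\ref{prop:upper}.
\end{proof}

The two propositions do not require normalized profiles. They therefore also describe guarantees that vary from one profile to another, such as those of an algorithm that favours simple models or follows a prediction.

\begin{corollary}[non-adaptive candidates suffice]\label{cor:dominate}
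Fix $T$, $\beta$ and any algorithm $A$. Let $G(g)$ be the largest value that $A$ secures on the normalized profile $g$. There is a single list of triples with which $\PBC$ secures $2^{-19}G(g)$ on every normalized $g$ with $G(g)\ge2^{10}T^{-\beta}$.
\end{corollary}
\begin{proof}
Let $\G$ consist of the functions $g/G(g)$ for these profiles. We may assume that it is nonempty. Since $G(g)\le1$, the maxima lie in $[1,T^\beta]$, so $\G$ is a class. The algorithm $A$ secures $1$ on all of $\G$, and Proposition~\ref{prop:lower} gives $N_\beta(\G)^{-\gamma}\ge1/32$. A cover of weight at most $2N_\beta(\G)$ then has $v\ge1/64$. Since $16(64/G(g))^{1/\beta}\le T$, Proposition~\ref{prop:upper} shows that $\PBC$ secures $2^{-19}$ on $g/G(g)$.
\end{proof}

\section{Without noise, dimension replaces the number of arms}\label{sec:noiseless}

In this section all instances are concave, noiseless and fixed in advance.

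\subsection{Harmonic marginal probing}

The next algorithm adapts the random-marginal probing of~\cite{Li26} to a stream of sampled arms. Let $X_1,X_2,\dots$ be independent samples from a distribution $\mu$ on $\X$, and let $\xi_1,\xi_2,\dots$ be independent fair bits. \emph{Slot} $j$ holds the arm $X_j$ and a counter $t_j$, initially $0$. To \emph{advance} the slot is to pull $X_j$ and increase $t_j$ by one. The \emph{value} of the slot is $f_{X_j}(t_j)$, and its \emph{key} is $\delta_{X_j}(t_j)/j$. Both are known from stored observations, because $X_j$ has been pulled at least $t_j$ times. Different slots may hold the same arm.

\begin{algorithm}[h]
\caption{$\HMP(\mu,n)$ (harmonic marginal probing), where $n\in\{1,2,\dots,\infty\}$ limits the number of samples. Does not read $T$. Round $i=1,2,\dots$ has three steps. A step that cannot be carried out is replaced by an arbitrary pull.}
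\begin{algorithmic}[1]
\State If $i\le n$ and $\xi_i=1$, open slot $i$ and advance it.
\State Advance the open slot with the largest key, breaking ties by smallest index.
\State Pull the arm of an open slot with the largest value, without changing any counter.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[an extra slot only delays the others]\label{lem:delay}
Changing $\xi_j$ from $0$ to $1$ does not increase the counter of any other slot at any time.
\end{lemma}
\begin{proof}
Regard the opening of slot $i$ as the release of items $(i,t)$, $1\le t\le T$, ordered lexicographically by $(\delta_{X_i}(t)/i,-i,-t)$. By concavity, step~2 removes the largest pending item. Let $Q$ and $Q'$ be the pending sets when $\xi_j=0$ and $\xi_j=1$. Releases preserve the inclusion $Q\subseteq Q'$. Removals preserve it too, because if the largest item of $Q'$ lies in $Q$, it is the largest item of $Q$.
\end{proof}

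\begin{proposition}[second-moment guarantee]\label{prop:moment}
Let $\sigma^2=\E_{X\sim\mu}[R_X^2]>0$ and $\kappa=R^2/\sigma^2$. For every $T\ge1$, $\HMP(\mu,n)$ satisfies
\[
\frac R{\E[\ALG]}\ \le\ C\Big(\sqrt\kappa+\frac\kappa{\min\{T,n\}}\Big).
\]
\end{proposition}
\begin{proof}
Write $A=\E[\ALG]$. By~\eqref{eq:concave}, the first pull alone gives $A\ge\E[R_X]/(2T^2)\ge\sigma^2/(2T^2R)>0$. This settles $T<48$. Otherwise put
\[
h=\lfloor T/12\rfloor\ge T/24,\qquad v=4A/h,\qquad\lambda=16v/h,\qquad s=\min\{n,\lfloor h/4\rfloor\}.
\]

\emph{Step 1: the other slots are usually harmless.} Let $Y$ be the largest slot value after round $2h$, or $0$ if no slot is open. Each of the next $2h$ rounds earns at least $Y$, so $\Pr(Y\ge v)\le A/(2hv)=\frac18$.

Let $L_i$ be the number of $t\in\{1,\dots,T\}$ with $f_{X_i}(t)<v$ and $\delta_{X_i}(t)\ge\lambda i$. The samples have the same law and the increments telescope, so
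\[
\sum_i\E[L_i]\ \le\ \E\sum_{t:\,f_X(t)<v}\frac{\delta_X(t)}\lambda\ \le\ \frac v\lambda=\frac h{16}.
\]
For $j\le s$, let $D_j$ be the event that $\sum_{i\ne j}L_i\le h/4$ and that $Y<v$ in the run with $\xi_j$ set to $0$. This event is independent of $(\xi_j,X_j)$. Since $\Pr(Y\ge v\mid\xi_j=0)\le\frac14$, Markov's inequality gives $\Pr(D_j)\ge\frac12$.

\emph{Step 2: a good enough sample wins.} Put $z=768vT$ and $E_j=D_j\cap\{\xi_j=1,\ R_{X_j}\ge jz\}$. On $E_j$, Lemma~\ref{lem:delay} shows that all other slots stay below $v$ through round $2h$. Also $M:=f_{X_j}(T)\ge768jv$. As long as slot $j$ has value below $v$, its counter is less than $T/768\le h/32$ by~\eqref{eq:concave}. By concavity, its key is then at least $(M-v)/(Tj)\ge384v/T\ge\lambda$.

Suppose that slot $j$ is still below $v$ after round $h$. In each of the rounds $j,\dots,h$, step~2 then either advanced slot $j$ or used a new index counted by some $L_i$ with $i\ne j$. This accounts for at most $h/32+h/4$ rounds, but there are at least $3h/4$ of them. Hence slot $j$ reaches $v$ by round $h$, and it is the only slot at that level through round $2h$.

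In particular, the events $E_j$ are disjoint. On $E_j$, step~3 pulls $X_j$ in rounds $h+1,\dots,2h$, which earns at least $R_{X_j}/576$ by~\eqref{eq:concave}.

\emph{Step 3: summing over slots.} We obtain
\[
A\ \ge\ \frac1{2304}\,\E\big[R_X\min\{s,\lfloor R_X/z\rfloor\}\big],\qquad\text{where }z\le73728A .
\]
If $z\ge\sigma/2$, then $A\ge c\sigma$. Otherwise $\E[R_X^2\one\{R_X\ge z\}]\ge\frac34\sigma^2$. When $R_X\ge z$, the minimum in the display is at least $R_X\min\{s/R,1/(2z)\}$. So $A\ge c\min\{s\sigma^2/R,\ \sigma^2/A\}$. In both cases $A\ge c\min\{s\sigma^2/R,\sigma\}$. Since $s\ge c\min\{T,n\}$, the claim follows.
\end{proof}

\subsection{Known and unknown features}

\begin{theorem}[dimension, all horizons]\label{thm:dim}
For all $k\ge d\ge1$ and $T\ge1$,
\[
\rho_{1,0}(k,d,T)=\Theta\big(\sqrt d+d/T\big).
\]
The upper bound is attained without reading the scale or the horizon. It needs only that the function $x\mapsto R_x$ belongs to $\V$.
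\end{theorem}
\begin{proof}
Run $\HMP(\mu,\infty)$ with the distribution of~\eqref{eq:kw}, for which $\kappa\le d$. For the lower bound, let $\V$ consist of all functions supported on $d$ fixed arms, and apply~\cite[Cor.~3.7]{Li26}.
\end{proof}

In the offline-to-online setting of~\cite{BGRS26}, the features need not be known at all.

\begin{corollary}[earlier winners replace features]\label{cor:past}
Let instances be drawn independently from a distribution under which $x\mapsto R_x$ always lies in one unknown space $\V$ of dimension at most $d$. Take $X_1,\dots,X_n$ to be the best arms of $n$ earlier instances, with a fixed rule for ties. On a new instance $I$, $\HMP$ with these samples satisfies
\[
\E_I\Big[\frac R{\E[\ALG\mid I]}\Big]\ \le\ C\Big(\sqrt d+\frac d{\min\{T,n\}}\Big).
\]
\end{corollary}
\begin{proof}
Let $\mu$ be the law of the best arm. Let $e_1,e_2,\dots$ be an orthonormal basis of the image of $\V$ in $L^2(\mu)$, and put $K=\sum_ie_i^2$, so that $\E_\mu K\le d$. By Cauchy--Schwarz, $R_x^2\le K(x)\sigma^2$ for $x$ in the support of $\mu$. The best arm of $I$ has law $\mu$, and hence $\E_I[\kappa]\le d$. Apply Proposition~\ref{prop:moment} and Jensen's inequality.
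\end{proof}

\begin{remark}[sparse and kernel models]
Any bound on $\kappa$ can be used in the same way. Suppose that $x\mapsto R_x$ has at most $s$ nonzero Fourier coefficients on a finite abelian group. Then the uniform distribution has $\kappa\le s$, by Cauchy--Schwarz and Parseval, and the frequencies need not be known.

Suppose instead that $R_x=\langle\phi(x),\vartheta\rangle$ with $\|\vartheta\|\le BR$. Choose $\mu$ to maximize $\log\det(\lambda I+\Sigma)$, where $\lambda>0$ and $\Sigma=\E_\mu[\phi\phi^\top]$. First-order optimality gives $\phi(x)^\top(\lambda I+\Sigma)^{-1}\phi(x)\le d_\lambda:=\operatorname{tr}[\Sigma(\lambda I+\Sigma)^{-1}]$ for all $x$. Hence $R^2\le d_\lambda(\sigma^2+\lambda B^2R^2)$, and $\kappa\le2d_\lambda$ whenever $2\lambda B^2d_\lambda\le1$.
\end{remark}

\subsection{Curvature in dimension $d$}

One might expect the ratio $d^\gamma$ under $\LE(\beta)$. The true exponent is larger for every $\beta<1$.

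\begin{theorem}[arms, dimension and curvature]\label{thm:curv}
Let $k\ge d\ge2$, $T\ge2d$ and $\beta\in(0,1]$, and put $\rho_0=\min\{k^\gamma,d^\beta,\sqrt d\}$. Then
\[
\frac{c\,\rho_0}{(\ln d)^{5/2}}\ \le\ \rho_{\beta,0}(k,d,T)\ \le\ C\rho_0 .
\]
The upper bound is attained by one algorithm that reads neither the scale nor $\beta$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Choose uniformly among three algorithms. The first is that of Theorem~\ref{thm:dim}, with ratio $O(\sqrt d)$. The second is that of~\cite[Thm.~4.10]{Li26}. It is needed only when $k^\gamma\le d^\beta$, and then $k^{1-\gamma}\le d\le T$, so its ratio is $O(k^\gamma)$.

The third chooses at most $d$ arms whose values determine every function in $\V$, and pulls each $t=\lfloor T/(2d)\rfloor$ times. Here $T/(4d)\le t\le T/4$. It then computes $f_x(t)$ for all $x$ and commits to a maximizer. At least $T/4$ of the committed pulls each earn at least $\max_xf_x(t)\ge(4d)^{-\beta}R/T$. Its ratio is at most $16d^\beta$.
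\end{proof}

\begin{proof}[Proof of the lower bound]
We may assume that $d$ is large. We may also assume $k\le d^2$, because further arms can be made identically zero and do not change $\rho_0$. Assign to the arms distinct unit vectors $\psi(x)\in\R^{d-1}$ from the family in Section~\ref{sec:model}. Let $\V$ be the space of affine functions of $\psi(x)$. Put
\[
\Lambda=\ln d,\qquad\alpha=\frac1{30\sqrt\Lambda},\qquad L^2=7200\,C_0\Lambda^3,\qquad b_j=L\sqrt{2^j/d}.
\]
Let $J\ge0$ be the largest integer with $2^J\le\min\{k^{1/(1+\beta)},d/L^2\}$, so that $b_J\le1$.

\emph{Construction.} Draw a uniform arm $y$ and independent standard Gaussian vectors $\zeta_0,\dots,\zeta_J\in\R^{d-1}$. Define
\[
a_j(x)=\langle\psi(x),\psi(y)\rangle+b_j\big(1+\alpha\langle\psi(x),\zeta_j\rangle\big)\qquad(0\le j\le J).
\]
Let $a(x,s)=a_j(x)$ for $s\in(2^{-j-1},2^{-j}]$, and $a(x,s)=3$ for $s\le2^{-J-1}$. The curves are
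\[
f_x(t)=\int_0^{t/T}a(x,s)\,\beta s^{\beta-1}\,ds .
\]
For each $t$, this is an affine function of $\psi(x)$.

Let $\mathcal E$ be the event that $|\alpha\langle\psi(x),\zeta_j\rangle|\le\frac16$ for all $x$ and $j$. A union bound gives $\Pr(\mathcal E)\ge\frac12$. We have $\frac76\le\frac56\sqrt2$, and $|\langle\psi(x),\psi(y)\rangle|\le\frac56b_0$ for $x\ne y$. So on $\mathcal E$,
\[
0\le a_0(x)\le a_1(x)\le\dots\le a_J(x)\le3\qquad\text{for all }x .
\]
Therefore $f_x(t)$ is a nondecreasing concave function of $(t/T)^\beta$ that vanishes at $0$. On $\mathcal E$ the instance is thus concave and linear, and every arm satisfies $\LE(\beta)$. Moreover $a(y,\cdot)\ge1$, so $R\ge T/2$, and all rewards are at most $3$.

\emph{Rewards without a hit.} Say that an arm is \emph{hit} if it is pulled more than $2^{-J-1}T$ times. On $\mathcal E$ we have $a_j(x)\le2b_j$ for $x\ne y$. So if $y$ is not hit, every reward is at most
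\[
3\cdot2^{-J\beta}+2\sum_{j=0}^Jb_j2^{-j\beta}.
\]
The summands form a geometric progression, so each is at most $\max\{L/\sqrt d,\,2^{-J\beta}\}$. By the choice of $J$,
\[
2^{-J\beta}\le2\max\big\{k^{-\gamma},\ (L^2/d)^{\min\{\beta,1/2\}}\big\}\le2L/\rho_0 .
\]
Every reward is then at most $C\Lambda^{5/2}/\rho_0$.

\emph{The probability of a hit.} Fix the algorithm's coins, and extend it arbitrarily to all real reward sequences. In this step we do not condition on $\mathcal E$. Just before an arm $x$ is first pulled more than $2^{-j-1}T$ times, we disclose $a_j(x)$. The disclosures determine the rewards. Let $S_j$ be the set of arms disclosed at index $j$. Counting pulls gives
\[
|S_j|\le2^{j+1}\le\frac d{C_0\Lambda},\qquad\sum_j2^{-j}|S_j|\le4 .
\]
Let $\Pr_y$ be the law of the disclosures for a given $y$. Let $\Pr_0$ be their law when the term $\langle\psi(x),\psi(y)\rangle$ is deleted, which does not depend on $y$. Stop the run just before the disclosures for a pull that would hit $y$, so that $y\notin S_j$ for all $j$.

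For each $j$, orthonormalize the vectors $\psi(x)$, $x\in S_j$, in the order of disclosure. A disclosure is then equivalent to one new coordinate of $\zeta_j+\psi(y)/(\alpha b_j)$, along a unit vector $e$ determined by the past. Given the past, this coordinate has law $N(\eta,1)$ under $\Pr_y$, where $\eta=\langle e,\psi(y)\rangle/(\alpha b_j)$. Under $\Pr_0$ it has law $N(0,1)$.

By the bounds on inner products and Gram matrices, the projection of $\psi(y)$ on the span of $\{\psi(x):x\in S_j\}$ has squared norm at most $2|S_j|C_0\Lambda/d$. Summing over all disclosures, we get on every path
\[
\sum\eta^2\ \le\ \sum_j\frac{2|S_j|C_0\Lambda}{\alpha^2L^22^j}\ \le\ \frac{8C_0\Lambda}{\alpha^2L^2}\ =\ \frac1\Lambda .
\]
Let $Z=d\Pr_y/d\Pr_0$ be the likelihood ratio of the stopped run. Under $\Pr_y$ we have $\ln Z=\sum(\eta\omega+\eta^2/2)$, where the variables $\omega$ are conditionally standard normal. The exponential martingale gives $\E_y[Z^\Lambda]\le\exp((\Lambda^2+\Lambda)/(2\Lambda))\le d$. Hence $\Pr_y(Z>e^3)\le d^{-2}\le1/k$, and
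\[
\Pr_y(y\text{ is hit})\le e^3\,\Pr_0(y\text{ is hit})+1/k .
\]
At most $2^{J+1}$ arms are hit in any run. Averaging over $y$, the probability of a hit is at most $C2^J/k\le Ck^{-\gamma}\le C/\rho_0$.

Conditioning on $\mathcal E$ at most doubles this probability. So $\E[\ALG\mid\mathcal E]\le CT\Lambda^{5/2}/\rho_0$, while $R\ge T/2$ on $\mathcal E$. Averaging over the coins and choosing a worst instance completes the proof.
\end{proof}

\section{Multiplicative noise: a logarithm appears and curvature stops helping}\label{sec:noise}

Noise makes observed increments unreliable~\cite[Sec.~5]{Li26}, so we return to $\PBC$. We bound the effective number of arms of a linear class. We then show that the resulting ratios are optimal even against oblivious adversaries with exactly linear true curves.

\subsection{Covering a linear space}

\begin{lemma}[a cover from an optimal design]\label{lem:lincover}
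Let $\dim\V\le d$ and $\beta\in[\frac12,1]$. Put $H=\min\{1+\frac12\log_2(2d),\ 2/(1-\beta)\}$, the second term being infinite for $\beta=1$. The normalized profiles in $\V$ have a cover whose weight $W$ satisfies $(2W)^\gamma\le\sqrt{12dH}$.
\end{lemma}
\begin{proof}
Let $\mu$ be as in~\eqref{eq:kw}. Put $a=(2d)^{-1/2}$, and use the levels $\ell_i=2^ia\le1$ with $i\ge0$. Every $z\in[0,1]$ satisfies $z^2\le a^2+3\sum_i\ell_i^2\one\{z\ge\ell_i\}$. A normalized $g\in\V$ has $\E_\mu[g^2]\ge2a^2$, and therefore
\[
3\sum_i\ell_i^2\,\mu\{g\ge\ell_i\}\ge a^2 .
\]
So the weights $3a^{-2}\ell_i^{\,2-p}\mu(x)$ on the pairs $(x,\ell_i)$ form a cover. Its total weight is $W=3a^{-p}\sum_i2^{-i(p-2)}$. The last sum is at most $H$, because $1-\beta\le p-2\le1$ and $1-2^{-z}\ge z/2$ on $[0,1]$. Since $\gamma\le\frac12$, we get $(2W)^\gamma\le\sqrt{6H}/a$.
\end{proof}

\subsection{Two hidden-growth lower bounds}

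Both constructions hide growth inside the noise band, as in~\cite[Thm.~5.6]{Li26}. Fix $\varepsilon\in(0,\frac12]$. Given a normalized profile $g$ and a number $u>0$, define for $t\ge1$
\begin{equation}\label{eq:hidden}
f_x(t)=\frac u\varepsilon+g(x)\Big(\frac tT\Big)^\beta,\qquad
\hat f_x(t)=\begin{cases}u/\varepsilon&\text{if }g(x)(t/T)^\beta\le u,\\ f_x(t)&\text{otherwise.}\end{cases}
\end{equation}
With $f_x(0)=0$, the curves are concave and satisfy $\LE(\beta)$, and $R\ge T/2$. The table is admissible because $(1-\varepsilon)(u/\varepsilon+u)\le u/\varepsilon$. The instance is linear if $\V$ contains $g$ and the constants.

For a deterministic algorithm, the \emph{null run} is the run in which every reward equals $u/\varepsilon$. Let $n_x$ be the number of pulls of $x$ in it. The real run follows the null run until its first reward different from $u/\varepsilon$. By averaging over coins, it suffices to treat deterministic algorithms against a random profile.

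\begin{lemma}[an additive model with many scales]\label{lem:additive}
For all large $d$ and all $T$, we have $\rho_{1,\varepsilon}(d,T)\ge c\,\varepsilon\sqrt{d\ln d}$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $J=\lfloor\frac1{12}\log_2d\rfloor$. Let $Q$ be the largest power of two with $D:=JQ\le d$, so that $D>d/2$. The arms are the points of a grid. For each $j=0,\dots,J-1$ the grid has $2^j$ coordinates $h$, each with $q_h=Q2^{-j}$ possible values and with weight $w_h=2^{-j}/J$. Then $\sum_hq_h=D$ and $\sum_hw_h=1$. Also
\begin{equation}\label{eq:grid}
\frac{w_h}{q_h}=\frac1D,\qquad\#\{h:w_h>z\}\le\frac2{Jz}\quad(z>0),\qquad\lambda:=\sum_h\frac1{q_h}\le2Jd^{-5/6}.
\end{equation}
Let $\V$ be the space of sums of functions of single coordinates. Its dimension is at most $D$. Draw a uniform arm $y$, and use~\eqref{eq:hidden} with
\[
g(x)=\sum_hw_h\one\{x_h=y_h\},\qquad u=(DJ)^{-1/2},\qquad\beta=1 .
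\]
An arm becomes \emph{deep} on the pull that takes its count above $uT$. Its earlier pulls pay $u/\varepsilon$ whatever $y$ is. There are fewer than $1/u$ deep arms, and we list them in the order in which they become deep. A coordinate $h$ is \emph{found} if some deep arm $x$ has $x_h=y_h$.

\emph{Two coordinates are rarely found.} Fix $h\ne h'$ and condition on all other coordinates of $y$. Suppose that both are found. Let $i$ and $i'$ be the positions in the list of the first deep arms that agree with $y$ at $h$ and at $h'$.

The pair $(i,i')$ determines the whole run. Indeed, deep arms before position $i$ disagree with $y$ at $h$, and the arm at position $i$ reveals $y_h$. The same holds for $h'$, so every reward can be computed when it is needed. In particular, $(i,i')$ determines $(y_h,y_{h'})$. Both coordinates are therefore found with probability at most $u^{-2}/(q_hq_{h'})$. For large $d$, the probability that at least two coordinates are found is at most
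\[
(\lambda/u)^2\le4J^3d^{-2/3}\le u .
\]
On this event, each reward exceeds $u/\varepsilon$ by at most $1$.

\emph{One coordinate is worth little.} Suppose that at most one coordinate is found and that some reward differs from $u/\varepsilon$. Then exactly one coordinate $h$ is found, every deep arm has $g(x)\in\{0,w_h\}$, and each reward exceeds $u/\varepsilon$ by at most $w_h$. The first departure from the null run occurs at an arm $x$ with $x_h=y_h$ and $w_hn_x>uT$. By~\eqref{eq:grid}, this case adds to the expected reward per pull at most
\[
\sum_x\ \sum_{h:\,w_hn_x>uT}\frac{w_h}{q_h}\ \le\ \frac1D\sum_x\frac{2n_x}{JuT}\ =\ \frac2{DJu}\ =\ 2u .
\]
Altogether $\E[\ALG]\le(1/\varepsilon+3)uT$, while $R\ge T/2$.
\end{proof}

\begin{lemma}[a code hides the best arm]\label{lem:code}
For every $\beta\in(0,1]$, all $d$ large enough in terms of $\beta$, and all $T$, we have $\rho_{\beta,\varepsilon}(d,T)\ge c\,\varepsilon\beta\sqrt d$.
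\end{lemma}
\begin{proof}
Take a prime $q\in[\sqrt d/2,\sqrt d]$ and let $r=\lceil1/\beta\rceil<q$. The arms are the $q^{r+1}$ polynomials of degree at most $r$ over $\mathbb F_q$. Let $\V$ be spanned by the $q^2$ functions $x\mapsto\one\{x(a)=b\}$, $a,b\in\mathbb F_q$. It contains the constants.

Draw a uniform arm $y$, and let $g(x)$ be the fraction of points at which $x$ agrees with $y$. Use~\eqref{eq:hidden} with $u=r/q$. Since $g(x)\le u$ for $x\ne y$, the run leaves the null run only if $n_y>u^{1/\beta}T$. At most $u^{-1/\beta}\le q^r$ arms have such a count, so this happens with probability at most $1/q$. Hence $\E[\ALG]\le(r/\varepsilon+1)T/q$.
\end{proof}

\subsection{The noisy ratio}

\begin{theorem}[dimension under noise]\label{thm:noise}
Fix $\varepsilon\in(0,\frac12]$. For $d\ge2$ and $T\ge Cd\ln d$,
\[
\rho_{1,\varepsilon}(d,T)=\Theta_\varepsilon\big(\sqrt{d\log d}\big),\qquad
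\rho_{\beta,\varepsilon}(d,T)=\Theta_{\varepsilon,\beta}\big(\sqrt d\big)\quad\text{for every }\beta\in(0,1).
\]
The upper bounds are attained without reading the scale or $\varepsilon$. Of linearity they need only that $x\mapsto f_x(T)$ belongs to $\V$.
\end{theorem}
\begin{proof}
The lower bounds are Lemmas~\ref{lem:additive} and~\ref{lem:code}, with bounded $d$ absorbed by the constants. For the upper bounds we may assume $\beta\ge\frac12$, since $\LE(\beta)$ becomes weaker as $\beta$ grows. Let $M=\max_xf_x(T)$. The noisy rewards obey~\eqref{eq:env} with $g(x)=f_x(T)/M$ and $m=(1-\varepsilon)M$, and $R\le MT\le2mT$. Run $\PBC$ with the cover of Lemma~\ref{lem:lincover}. The horizon condition of Proposition~\ref{prop:upper} holds once $T\ge192dH$, and the ratio is then at most $2^{14}\sqrt{12dH}$.
\end{proof}

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
&$k$ unrelated arms~\cite{Li26}&dimension $d$, no noise&dimension $d$, fixed noise\\
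\midrule
$\beta=1$&$\Theta(\sqrt k)$&$\Theta(\sqrt d)$&$\Theta(\sqrt{d\log d})$\\
$\frac12\le\beta<1$&$\Theta(k^\gamma)$&$\widetilde\Theta(\sqrt d)$&$\Theta(\sqrt d)$\\
$0<\beta<\frac12$&$\Theta(k^\gamma)$&$\widetilde\Theta(d^\beta)$&$\Theta(\sqrt d)$\\
\bottomrule
\end{tabular}
\caption{Optimal ratios against oblivious adversaries, for a fixed known $\beta$ and long horizons. The rates for unrelated arms hold with or without noise. In the last two columns the number of arms is unrestricted, and $\widetilde\Theta$ hides a factor $\log^{5/2}d$ in the lower bound.}
\end{table}

\section{Oblivious adversaries, positioning, and open problems}\label{sec:discussion}

\paragraph{Oblivious adversaries.} The upper bound of Theorem~\ref{thm:main} applies in particular to oblivious adversaries. In the other direction, we have the following bound for every class.

\begin{proposition}\label{prop:obl}
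For every class $\G$ of normalized profiles, the optimal ratio against oblivious adversaries is at least $\frac14N_\beta(\G)^{1/(p+1)}$.
\end{proposition}
\begin{proof}
Take $v$ and $\pi$ from Lemma~\ref{lem:prior}, and let $u=(2v)^{p/(p+1)}\le2N_\beta(\G)^{-1/(p+1)}$. If $u>1$ the claim is trivial. Otherwise draw $g$ from $\pi$ and pay $r_x(t)=\max\{u,\,g(x)(t/T)^\beta\}$. Fix the algorithm's coins, and let $n_x$ be the pull counts when all rewards equal $u$. The real run departs from that run with probability at most $\sum_x(2v/u)^p(n_x/T)^{1+\beta}\le(2v/u)^p=u$. So $\E[\ALG]\le2uT$.
\end{proof}

For $\beta=1$ and long horizons, the oblivious ratio thus lies between $cN^{1/3}$ and $CN^{1/2}$. It can be polynomially smaller than $N^{1/2}$.

\begin{example}[signposts]
Let $\beta=1$, let $n$ be large and $T\ge n^{10}$, and let $m=1$ be known. There are $n^3$ groups, each with $n^2$ members and one signpost. A profile equals $1$ at one member, $1/n$ at the signpost of that member's group, and $0$ elsewhere. Unit weights on the members form a cover. Averaging~\eqref{eq:cover} over the profiles shows that no cover is lighter. So $N_1=n^5$, and the adaptive ratio is $\Theta(n^{5/2})$.

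Against an oblivious adversary, put $v=n^{-9/4}$. Call a member \emph{bright} if its pull number $\lceil vT\rceil$ pays at least $v$. Call a signpost bright if its pull number $\lceil nvT\rceil$ does. The true group has a bright signpost and some number $s\ge1$ of bright members, including the planted one. For a small constant $c$, test each member with probability $c/(vn^5)$ and each signpost with probability $cn/(vn^5)$, independently. This takes at most $T/4$ pulls, except with exponentially small probability.

If a bright arm outside the true group is tested with probability at least $\frac12$, committing to a bright arm earns $\Omega(vT)$ in expectation. Otherwise, with probability $\Omega((s+n)/(vn^5))$, bright arms are found and all of them lie in the true group. One can then test all members of that group in $o(T)$ pulls, and earn $\Omega(T/\sqrt s)$ by running $\PBC$ on the bright ones. Since $(s+n)/\sqrt s\ge2\sqrt n$, this again gives $\Omega(vT)$ in expectation. Choosing between the two continuations with a fair coin gives ratio $O(n^{9/4})$.
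\end{example}

\paragraph{Positioning.} The closest work is~\cite{BR25,BGRS26,Li26}, which treats unrelated arms. Our backtracking test has the form of the power threshold of~\cite{BR25,BGRS26}. Sampling before committing is taken from the probe-and-commit algorithm of~\cite{Li26}. The weighted-increment key, the telescoping bound and the monotone coupling in Section~\ref{sec:noiseless} adapt~\cite[Sec.~4]{Li26}. What we add there is the summation over slots, which lets all good arms contribute and yields a second moment. Mixing probes of different lengths goes back to restart schedules~\cite{LSZ93} and Hyperband~\cite{LJDRT18}.

Bateni et al.~\cite{BEHMS25} study monotone learning curves on a Lipschitz space. Their guarantees are in terms of the covering radius achievable with the arms that the budget can train fully. Work on multi-fidelity optimization~\cite{KDSP17} and on stochastic rising bandits~\cite{Met22} bounds additive regret.

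The quantity $N_\beta$ is a multi-level weighted relative of the generalized maximin volume of Hanneke and Wang~\cite{HW25} and of the fractional covering number of Chen et al.~\cite{CFHQRX24}. For stochastic bandits the maximin volume determines learnability, but it leaves an exponential gap in query complexity because of informative arms like our signposts~\cite{HW25}. The rising floor is what excludes such a gap in Theorem~\ref{thm:main}.

Optimal designs and nearly orthogonal features are the standard tools for misspecified linear bandits~\cite{DKWY20,LSW20}, and Lemma~\ref{lem:code} is a variant of the lower bounds there. Corollary~\ref{cor:past} is related to the dimension bound for posterior sampling of Russo and Van Roy~\cite{RV16}.

\paragraph{Open problems.}
\begin{enumerate}[leftmargin=*]
\item We do not have a constant-factor characterization for every class against oblivious adversaries, and we do not know whether the exponent in Proposition~\ref{prop:obl} is ever attained.
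\item The upper bound of Theorem~\ref{thm:main} requires $T\ge64N^{1/(1+\beta)}$. On shorter horizons a cover may call for probes shorter than one pull, and a different parameter is needed.
\item Theorem~\ref{thm:curv} leaves a polylogarithmic gap, and its upper bound does not cover $T<2d$.
\item For which implicitly described classes can one sample efficiently from a nearly optimal cover?
\end{enumerate}

\end{document}
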